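# The Worst-Case Exchange Rate Between Antennas, Bandwidth and Power in Multi-Cell Uplinks with Linear Receivers

Claude

*Autonomous unpublished manuscript*

*Abstract*— **This paper determines how much spectrum and power are needed to replace $K$ receive antennas in a multi-cell uplink, in the worst case over all networks. Path gains, cell association and power budgets are arbitrary. Fading is i.i.d. Rayleigh, and linear receivers process each tone separately. The scheduler knows channel strengths, including those of all direct links, but not channel directions. For $K\ge 8$, every ergodic rate vector obtained with $K$ antennas by joint power control, bandwidth allocation and beamforming can be obtained with one antenna, $2K-1$ times the bandwidth and at most $K$ times the power. No smaller bandwidth factor works with any fixed power factor. At bandwidth factor $b\ge 2K-1$, the least power factor is $(1+o(1))K/\ln b$ as $K\to\infty$ with $\ln b=o(K)$.**

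**For $2\le K\le 7$, the factor $2K-1$ is exact when mobiles of one cell use disjoint tones and only direct strengths are reported. Without these two restrictions we obtain $4K-2$. Some limit on the scheduler's knowledge is necessary: if it knows all channel vectors, no finite bandwidth and power factors replace even a second antenna.**

## I. Introduction

### A. Overview and Related Work

An uplink can be improved by adding power, spectrum or receive antennas. Lan, Hande and Chiang [1] placed these three resources in one utility maximization problem in order to quantify their tradeoff, and computed a tradeoff surface for an example. They left for future work the case of fading with limited feedback, and the comparison of random with optimal beamforming.

We ask for a tradeoff that is valid in every network. An array provides array gain, separates the mobiles of its own cell and nulls those of other cells. The mix of these effects depends on a non-convex, network-wide power optimization, so it is not evident that their combined value can be bounded independently of the network. We obtain such a bound by converting any multi-antenna policy into a single-antenna policy that serves every mobile at least as well.

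The earlier comparisons known to us concern asymptotic regimes or particular geometries. Tse and Hanly analyzed linear receivers in large systems [3] and showed that antennas and spreading gain form a common resource [4]. Jindal, Andrews and Weber [5] proved that the supportable density of a Poisson network grows as $\Theta(K)$. Scaling exponents in bandwidth and antennas are studied in [6]. Opportunistic random beamforming was introduced in [2], where it approaches optimal beamforming as the number of users grows. Its multi-cell degrees of freedom are studied in [7]. Our comparison covers the whole rate region, for every finite topology and every SNR.

The number $2K-1$ is familiar from coloring: a digraph of out-degree $K-1$ is $(2K-1)$-colorable, and regular tournaments are extremal. See [8], [9] for generalizations. A coloring removes the $K-1$ strongest interferers of each mobile, but it does not control the others or replace the array gain. Our main tool is a random schedule that does all three.

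### B. Summary of Results, Organization, and Notation

In the model of Section II, we prove the following.

- For $K\ge8$, bandwidth factor $2K-1$ and power factor $K$ suffice. For smaller $K$, bandwidth factor $4K-2$ suffices (Algorithm 2 and Theorem 1 in Section V).
- With disjoint tones inside each cell and direct feedback only, $2K-1$ suffices for every $K\ge2$ (Theorem 2 in Section V).
- The factor $2K-1$ is necessary. Above it, the least power factor is asymptotic to $K/\ln b$ when $\ln b=o(K)$. For $K\ge8$, the worst-case gain of optimal over random beamforming is exactly $2K-1$ (Theorem 3 and Corollary 1 in Section VI).
- With no feedback, $2K-1$ suffices up to a constant rate gap. With feedback of all channel vectors, no finite factors suffice (Theorems 4 and 5 in Section VII).

Sections III and IV prove the two main lemmas. Logarithms are natural. The symbols $E_1,E_2,\dots$ denote independent unit-mean exponential variables, and $H_k=\sum_{l=1}^k1/l$.

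## II. System Model and Problem Formulation

### A. System Model

A network has $M$ single-antenna mobiles and any number of base stations (BS), each with $K$ antennas. Mobile $i$ is served by BS $\sigma_i$. The channel from mobile $j$ to BS $n$ is $\sqrt{g_{nj}}\,\mathbf h_{nj}$. The path gains $g_{nj}\ge0$ are arbitrary, and the vectors $\mathbf h_{nj}\sim\mathcal{CN}(\mathbf 0,\mathbf I_K)$ are independent. Noise has unit spectral density.

On a tone where the mobiles use power spectral densities $\mathbf p$, the best linear beamformer is the MMSE filter. With $n=\sigma_i$, it attains

$$\gamma_i=p_ig_{ni}\,\mathbf h_{ni}^H\Big(\mathbf I+\sum_{j\ne i}p_jg_{nj}\mathbf h_{nj}\mathbf h_{nj}^H\Big)^{-1}\mathbf h_{ni}. \tag{1}$$

Receivers know their channels. The scheduler sees only the strengths $G_{nj}=\|\mathbf h_{nj}\|^2$ for the pairs $(n,j)$ in a feedback set $\mathcal F$. Until Section VII, $\mathcal F$ is any set containing all direct pairs $(\sigma_j,j)$.

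### B. Rate Region

A *policy* chooses $\mathbf p\succeq0$ as a function of the reported strengths and of independent randomness $\omega$. Randomization represents partitioning of the spectrum: the probability of a choice is the fraction of tones on which it is used. With bandwidth $W$ and power budgets $\mathbf P$, the constraints and rates are

$$W\,\mathbb E p_i\le P_i,\qquad \beta_i=W\,\mathbb E\ln(1+\gamma_i).$$

Let $\mathcal R_K(W,\mathbf P)$ be the set of nonnegative vectors dominated by such a $\boldsymbol\beta$. Note that $\mathcal R_K(tW,t\mathbf P)=t\,\mathcal R_K(W,\mathbf P)$.

The function

$$\mathbf Q\mapsto\ln(1+\mathbf h^H\mathbf Q^{-1}\mathbf h)=\int_0^1\mathbf h^H(\mathbf Q+u\mathbf h\mathbf h^H)^{-1}\mathbf h\,du \tag{2}$$

is convex on positive definite matrices. Hence cells that hop independently achieve at least the rates computed from band-averaged interference, which is the QoS metric of [1]. Our region therefore contains the ergodic rates of that model whenever power and bandwidth are chosen from the reported strengths. It also allows mobiles of one cell to share a tone.

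### C. Problem Formulation

**Problem EXCHANGE.** Given $K\ge2$, find the pairs $(b,\kappa)$ of positive numbers for which

$$\mathcal R_K(W,\mathbf P)\subseteq\mathcal R_1(bW,\kappa\mathbf P) \tag{3}$$

holds for all networks and all $\mathcal F$, $W$, $\mathbf P$. Both sides use the same path gains, association and feedback set.

We call such a pair *sufficient*. Let $\kappa^*(K,b)$ be the infimum of the $\kappa$ for which $(b,\kappa)$ is sufficient. Inclusion (3) compares the optimal values of every nondecreasing utility at once.

## III. Rate Bound with Multiple Antennas

Fix $\omega$ and the reported strengths, and hence $\mathbf p$. Put $s_j=p_jg_{\sigma_jj}G_{\sigma_jj}$. For a given mobile $i$, with $n=\sigma_i$, the mean power per antenna received from $j\ne i$ is

$$a_j=\begin{cases}p_jg_{nj}G_{nj}/K,&(n,j)\in\mathcal F,\\ p_jg_{nj},&\text{otherwise.}\end{cases}$$

Let $D_i$ consist of the $K-1$ mobiles $j\neq i$ with the largest $a_j$, or all of them if there are fewer. Let $C_i$ consist of the remaining mobiles other than $i$.

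The next lemma says that MMSE reception is no better than canceling $D_i$ while keeping the full array gain. For Gaussian interferers and no noise, this is the known bound quoted in [5, eq. (24)]. We need it conditionally on the reports.

*Lemma 1:* Conditionally on $\omega$, the reported strengths and $s_i$,

$$\mathbb E\ln(1+\gamma_i)\le \mathbb E\ln\Big(1+\frac{s_i}{1+\sum_{j\in C_i}a_jE_j}\Big)=\int_0^\infty\frac{1-e^{-\lambda s_i}}{\lambda}\,e^{-\lambda}\prod_{j\in C_i}\frac1{1+\lambda a_j}\,d\lambda. \tag{4}$$

*Proof:* The channel directions remain independent and uniform under the conditioning. A reported interferer contributes $Ka_j\mathbf u_j\mathbf u_j^H$ to the matrix in (1), with $\mathbf u_j$ a uniform unit vector. Replace this factor $K$ by an independent Gamma$(K)$ variable, which has mean $K$. By convexity of (2), the expected rate does not decrease.

The matrix is now $\mathbf Q=\mathbf I+\mathbf Z^H\mathbf A\mathbf Z$, where $\mathbf A=\mathrm{diag}(a_j)$ and $\mathbf Z$ is an $(M-1)\times K$ standard complex Gaussian matrix. By unitary invariance, we may take the direction of mobile $i$ to be the first coordinate vector. Then $\gamma_i=s_i(\mathbf Q^{-1})_{11}$, and

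$$\frac1{(\mathbf Q^{-1})_{11}}=\min_{w_1=1}\mathbf w^H\mathbf Q\mathbf w\ge1+\|\boldsymbol\Pi\mathbf A^{1/2}\mathbf z\|^2 .$$

Here $\mathbf z$ is the first column of $\mathbf Z$, and $\boldsymbol\Pi$ projects onto the orthogonal complement of the other $K-1$ columns of $\mathbf A^{1/2}\mathbf Z$.

Given $\boldsymbol\Pi$, the last term has the law of $\sum_k\mu_kE_k$, where $\mu_1\ge\mu_2\ge\cdots\ge0$ are the eigenvalues of $\mathbf A^{1/2}\boldsymbol\Pi\mathbf A^{1/2}$. This matrix differs from $\mathbf A$ by rank at most $K-1$. By Weyl's inequality, $\mu_k$ is at least the $(k+K-1)$th largest $a_j$. This proves the inequality in (4). The equality follows from the standard identity

$$\ln(1+s/I)=\int_0^\infty\frac{1-e^{-\lambda s}}{\lambda}e^{-\lambda I}d\lambda. \qquad\blacksquare \tag{5}$$

## IV. Spectrum Partitioning with Random Clocks

We now construct a random set $S$ of active mobiles. It excludes strong interferers and makes every other interferer unlikely. It also favors mobiles with small labels $U_i$, although the labels are independent. This independence will let us tie the labels to the fading.

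*Lemma 2:* Let the sets $D_i\subseteq\{1,\dots,M\}\setminus\{i\}$ have size at most $K-1$. There are independent uniform variables $U_1,\dots,U_M$ on $[0,1]$ and a random set $S$ such that, for all $i\ne j$:

1. $\Pr(i\in S)=1/(2K-1)$, and $i\in S$ implies $S\cap D_i=\emptyset$.
2. Given $i\in S$, the label $U_i$ has density $K(1-u)^{K-1}$.
3. $\Pr(j\in S\mid i\in S,\,U_i=u)\le c(u):=\dfrac{1+(K-1)u}{K}$.

In particular, $\Pr(j\in S\mid i\in S)\le2/(K+1)$.

The construction combines the random-order idea behind the Caro–Wei bound [10] with the clocks used in carrier sensing models [11]. After adding dummy mobiles if necessary, we enlarge each $D_i$ to size exactly $K-1$. Call $S$ *admissible* if $S\cap D_i=\emptyset$ for all $i\in S$.

*Algorithm 1* (**Clock Schedule**):

- Parameters: acceptance probabilities $\theta_i$, and independent rate-one Poisson clocks.
- Initialize: an admissible set $S$.

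When the clock of $i$ rings:

1. Test whether $S\cap D_i=\emptyset$.
2. Whatever the outcome, remove from $S$ mobile $i$ and every $j$ with $i\in D_j$.
3. If the test succeeded, insert $i$ with probability $\theta_i$.

*Proof of Lemma 2:* The updates preserve admissibility. Put $x=1/(2K-1)$. For a law $\mu$ on admissible sets, define

$$A_i(\mu)=\mu(S\cap D_i=\emptyset),\qquad\theta_i(\mu)=\frac{Kx}{\max\{Kx,A_i(\mu)\}}.$$

Map $\mu$ to the law after one uniformly chosen ring with parameters $\theta_i(\mu)$. This map is continuous, so Brouwer's theorem gives a fixed point $\mu$. Fix the corresponding $\theta_i$. Then $\mu$ is stationary for Algorithm 1.

Let $x_i=\mu(i\in S)$. Exactly $K$ clocks remove $i$, so stationarity gives

$$Kx_i=\theta_iA_i=\min\{A_i,Kx\}.$$

Thus $x_i\le x$ for all $i$. The union bound then gives $A_i\ge1-(K-1)x=Kx$. Hence $x_i=x$, which proves property 1.

Run the stationary process on the whole time axis, and let $S$ be its state at time 0. Let $-T_i$ be the time of the last ring of $i$ before 0, and put $U_i=1-e^{-T_i}$. The clocks are independent, so the $U_i$ are independent and uniform.

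The event $\{i\in S,\ T_i\in dt\}$ says that $i$ was inserted at time $-t$ and that no clock in $D_i\cup\{i\}$ has rung since. Future rings are independent of the past. This event therefore has probability $\theta_iA_ie^{-Kt}dt=xKe^{-Kt}dt$, which proves property 2.

Given this event, the state just before $-t$ has law $\mu(\,\cdot\mid S\cap D_i=\emptyset)$. It contains $j$ with probability at most $x/A_i\le1/K$. Independently, a clock $j\notin D_i\cup\{i\}$ rings in $(-t,0]$ with probability $u=1-e^{-t}$. To be in $S$, mobile $j$ must either ring in this interval or have been present before it. This has probability at most $u+(1-u)/K=c(u)$. For $j\in D_i$ the probability is zero. This proves property 3.

The last claim follows from $\mathbb E[U_i\mid i\in S]=1/(K+1)$. ■

## V. Exchange of Three Physical Resources

Let $X_{nj}$ denote the exponential fading strengths of the single-antenna network. If $G\sim\text{Gamma}(K)$ and $\xi\sim\text{Beta}(1,K-1)$ are independent, then $G\xi$ is unit-mean exponential. We use this fact to couple the two networks so that active mobiles tend to have large $\xi$.

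*Algorithm 2* (**Conversion to One Antenna**):

- Parameters: a $K$-antenna policy, factors $b\ge 2K-1$ and $\kappa$, and $\eta=(2K-1)/b$.

1. Draw $\omega$ and the $K$-antenna reports $G_{nj}$. Compute $\mathbf p$, the $s_i$ and the $D_i$.
2. Draw $S$ and the labels from Lemma 2.
3. Mark each mobile independently with probability $\eta$, and delete unmarked mobiles from $S$. Put $V_i=\eta U_i$ if $i$ is marked, and $V_i=\eta+(1-\eta)U_i$ otherwise.
4. Put $\xi_i=1-V_i^{1/(K-1)}$ and $X_{\sigma_ii}=G_{\sigma_ii}\xi_i$. For every other reported pair, let $X_{nj}$ be $G_{nj}$ times a fresh Beta$(1,K-1)$ variable.
5. Independently in each cell, choose one member $i$ of $S$ with probability
$$\tau_i=\frac{s_i}{s_i+J_i},\qquad J_i=\sum_{j\in S\setminus\{i\}:\ \sigma_j=\sigma_i}s_j .$$
It transmits with spectral density $\kappa p_i/\tau_i$. Mobiles with $s_i=0$ are never chosen.

Given step 1, the $V_i$ are independent and uniform. The $\xi_i$ are therefore independent Beta$(1,K-1)$ variables, independent of step 1. So the reported $X_{nj}$ have the correct joint law.

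The single-antenna scheduler observes these $X_{nj}$ and samples all other variables of Algorithm 2 from their conditional law. This is a policy in the sense of Section II. The unreported strengths remain independent of it.

*Theorem 1:* (**Achievability**) Suppose that $K\ge8$ and $b\ge2K-1$, or that $K\ge2$ and $b\ge4K-2$. Then $(b,\kappa)$ is sufficient for

$$\kappa=\min\Big\{K,\ 2+\frac{K-1}{\ln\big(b/(3\ln K)\big)}\Big\}. \tag{6}$$

*Proof:* Given step 1, each mobile is in $S$ with probability $1/b$. Its power is thus at most $bW\cdot\kappa\,\mathbb Ep_i/b\le\kappa P_i$.

Now condition on step 1 and fix $i$ with $s_i>0$. Write $n=\sigma_i$, and let $\mathbb E_i$ denote expectation given also that $i\in S$. The factor $b$ in the bandwidth cancels $\Pr(i\in S)=1/b$. So it suffices to show that the mean spectral efficiency of $i$ under $\mathbb E_i$ is at least the right side of (4).

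*Step 1: an integral form.* For $j$ in another cell, put $Y_j=p_jg_{nj}X_{nj}$. These variables have means $a_j$. They are independent of each other and of $(S,\xi_i)$. Define

$$I=\frac1{\xi_i}\Big(\frac1\kappa+\sum_{j\in S:\ \sigma_j\ne n}Y_j\Big),\qquad\varphi(y)=\frac{1-e^{-y}}y=\int_0^1e^{-yv}dv.$$

Apply Jensen's inequality to the choices of the other cells in step 5. The spectral efficiency of $i$ is then at least

$$\tau_i\ln\Big(1+\frac{s_i+J_i}{I}\Big)=\int_0^\infty s_i\,\varphi\big(\lambda(s_i+J_i)\big)e^{-\lambda I}d\lambda, \tag{7}$$

where the equality uses (5).

*Step 2: separating the interferers.* Put $\Psi(y)=3\ln(1+y/3)$. For $y,y'\ge0$,

$$\varphi(y+y')\ge\varphi(y)\varphi(y'),\qquad\varphi(y)\ge e^{-\Psi(y/2)}. \tag{8}$$

The first inequality holds because two decreasing functions of $v$ are positively correlated. The second follows from $z\coth z\le1+z^2/3$, which gives

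$$1/\varphi(y)\le1+y/2+y^2/12\le(1+y/6)^3. \tag{9}$$

Each $Y_j$ is a multiple of an exponential or a Beta$(1,K-1)$ variable. These have the law of a uniform variable times an independent Gamma$(2)$ or Beta$(2,K-2)$ variable, respectively. For $K=2$, read the latter as the constant 1. Jensen's inequality applied to the second factor gives

$$\mathbb Ee^{-tY_j}\ge\varphi(2ta_j)\ge e^{-\Psi(ta_j)}.$$

For $j$ in the cell of $i$ we have $s_j=Ka_j$. Put $\zeta_j=K/2$ for these mobiles, and $\zeta_j=1/\xi_i$ for the others. By (8), the average of the integrand in (7) over the $Y_j$ is at least

$$\frac{1-e^{-\lambda s_i}}\lambda\exp\Big(-\frac{\lambda}{\kappa\xi_i}-\sum_{j\in C_i}\mathbf 1_{j\in S}\,\Psi(\lambda a_j\zeta_j)\Big). \tag{10}$$

The mobiles in $D_i$ are absent by Lemma 2.

*Step 3: averaging the schedule.* Appendix A derives the following bounds from Lemma 2, under the hypotheses of the theorem:

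$$q_j:=\mathbb E_i\mathbf 1_{j\in S}\le\tfrac13,\qquad\mathbb E_i[\mathbf 1_{j\in S}\,\zeta_j]\le1,\qquad\mathbb E_i[1/\xi_i]\le\kappa. \tag{11}$$

The function $\Psi$ is concave and increasing, and $t\ln(1+y/t)$ increases with $t$. Hence, for $q_j>0$,

$$\mathbb E_i\big[\mathbf 1_{j\in S}\Psi(\lambda a_j\zeta_j)\big]\le3q_j\ln\Big(1+\frac{\lambda a_j}{3q_j}\Big)\le\ln(1+\lambda a_j).$$

For $q_j=0$ the final bound is trivial. By Jensen's inequality for the exponential, the mean of (10) is at least

$$\frac{1-e^{-\lambda s_i}}\lambda\,e^{-\lambda}\prod_{j\in C_i}\frac1{1+\lambda a_j}.$$

This is the integrand in (4). Integrating over $\lambda$ and averaging over step 1 of Algorithm 2 completes the proof. ■

When each BS divides its band among its mobiles, as in [1], the restriction $K\ge8$ can be removed.

*Theorem 2:* (**Small Arrays**) Let $K\ge2$, and let $\mathcal F$ consist of the direct pairs only. Suppose a $K$-antenna policy for $(W,\mathbf P)$ never activates two mobiles of one cell on the same tone. Then its rate vector lies in $\mathcal R_1((2K-1)W,K\mathbf P)$.

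The proof is in Appendix B.

## VI. Optimality of the Exchange Rate

*Theorem 3:* (**Optimality**) If $K\ge2$ and $(b,\kappa)$ is sufficient, then

$$b\ge2K-1\qquad\text{and}\qquad\kappa\ge\frac K{\ln b}\Big(1-\frac2{\sqrt{\ln b}}\Big).$$

Both bounds are forced by networks with one mobile per cell, whatever the feedback.

*Proof:* Let $W=1$. The $K$-antenna policies below use constant powers, and the single-antenna bounds hold even with full channel knowledge.

*Bandwidth.* Take $M=2K-1$ cells, indexed modulo $M$. Let $g_{ij}=1$ if $j-i\in\{0,\dots,K-1\}$ and $g_{ij}=0$ otherwise. Give each mobile budget $P$. Each BS hears $K-1$ interferers, so zero forcing gives every mobile the rate $\mathbb E\ln(1+PE_1)\ge\ln P-1$.

Now consider one antenna. Let $y_i$ be one plus the largest $p_j$ among the interferers of $i$. Let $\Delta$ be the ratio of the largest to the smallest member of $\{1\}\cup\{X_{ij}\}$, so that $\mathbb E\ln\Delta<\infty$. Then $\gamma_i\le\Delta p_i/y_i$, and

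$$\ln(1+\gamma_i)\le\ln(2\Delta)+\big(\ln(1+p_i)-\ln y_i\big)^+.$$

Of any two mobiles, one interferes with the other. The intervals $(\ln y_i,\ln(1+p_i)]$ are therefore disjoint, and they lie in $[0,\ln(1+\sum_jp_j)]$. By Jensen's inequality,

$$\sum_i\beta_i\le b\ln(1+M\kappa P/b)+bM\,\mathbb E\ln(2\Delta).$$

Letting $P\to\infty$ gives $b\ge M$.

*Power.* Take one link of unit path gain. Put $t=\ln b$, $\epsilon=t^{-1/2}$ and $P=\epsilon/K$. With $K$ antennas the rate is $\mathbb E\ln(1+\epsilon G/K)\ge\epsilon-\epsilon^2$, because $\mathbb E(G/K)^2\le2$.

With one antenna, $1+pX\le(1+pt)\max\{1,X/t\}$, so $\ln(1+pX)\le pt+(X-t)^+/t$. The rate is thus at most

$$\kappa Pt+be^{-t}/t=\kappa\epsilon t/K+\epsilon^2 .$$

Comparing the two rates gives $\kappa\ge(K/t)(1-2\epsilon)$. ■

*Corollary 1:* (**Tradeoff Surface**) Let $K\ge8$.

1. $\kappa^*(K,b)$ is finite if and only if $b\ge2K-1$.
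2. If $K\to\infty$ with $b\ge2K-1$ and $\ln b=o(K)$, then $\kappa^*(K,b)=(1+o(1))K/\ln b$.
3. The least $t$ such that $\mathcal R_K(W,\mathbf P)\subseteq t\,\mathcal R_1(W,\mathbf P)$ always holds is $2K-1$.

*Proof:* Combine Theorems 1 and 3. For the last claim, the inclusion says that $(t,t)$ is sufficient. ■

The last claim compares random and optimal beamforming. Suppose each BS uses a single unit-norm beam chosen independently of the channels, and the scheduler sees the reported strengths through that beam. This is the uplink form of opportunistic beamforming [2], and its rate region is exactly $\mathcal R_1(W,\mathbf P)$. For $K\ge8$, optimal beamforming therefore gains at most a factor $2K-1$, for any number of users, and this constant cannot be lowered.

## VII. The Role of Feedback

We first remove all feedback.

*Theorem 4:* (**No Feedback**) Let $K\ge2$ and $\mathcal F=\emptyset$. If $\boldsymbol\beta\in\mathcal R_K(W,\mathbf P)$, then the vector with entries $(\beta_i-1.28\,W)^+$ lies in $\mathcal R_1\big((2K-1)W,\frac{K+1}2\mathbf P\big)$.

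*Proof:* Put $\kappa=(K+1)/2$. Given $\mathbf p$, draw $S$ from Lemma 2 independently of the fading. Let each $i\in S$ transmit with spectral density $\kappa p_i$. Write its direct strength as $G\xi$, with $G\sim\text{Gamma}(K)$ and $\xi\sim\text{Beta}(1,K-1)$ independent, and put $s_i=p_ig_{\sigma_ii}G$.

Since $\Pr(j\in S\mid i\in S)\le1/\kappa$, Jensen's inequality over $S$ gives a rate of at least

$$W\,\mathbb E\ln\Big(1+\kappa\xi\,\frac{s_i}{1+\sum_{j\in C_i}a_jE_j}\Big).$$

We have $\mathbb E\ln(\kappa\xi)=\ln\frac{K+1}2-H_{K-1}>-\ln2-0.58>-1.28$. For $z\ge0$, the function $y\mapsto\ln(1+ze^y)$ is convex with slope in $[0,1]$. Jensen's inequality in $\ln(\kappa\xi)$ and Lemma 1 finish the proof. ■

A scheduler that knows directions can select mobiles whose interference happens to align, as in opportunistic interference alignment [12]. Repeating this selection at widely separated power levels defeats any fixed exchange rate.

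*Theorem 5:* (**Full Feedback**) Suppose the policies in both networks may depend on all channel vectors. For every $b,\kappa>0$, inclusion (3) fails for some network with $K=2$.

*Proof:* Let $W=1$, fix an integer $L>b$, and let $P$ be a large integer. There are $L$ classes of mobiles. Each mobile has its own BS and unit direct path gain. Class $l$ has $n_l$ mobiles, where

$$n_1=1,\qquad N_l=n_1+\dots+n_l,\qquad\Gamma_l=PN_l^3,\qquad n_{l+1}=(P\Gamma_l)^L.$$

A mobile of class $l$ has path gain $\Gamma_l$ to every other BS of class at most $l$, and gain zero to higher classes. Note that $M$ is polynomial in $P$.

*Two antennas.* For unit vectors in $\mathbb C^2$, let $\delta(\mathbf u,\mathbf v)=(1-|\mathbf u^H\mathbf v|^2)^{1/2}$. This is a metric on lines, and $\delta^2$ is uniform on $[0,1]$ when $\mathbf v$ is uniform.

We select one mobile from each class in turn. Let $\mathbf u_{kl}$ be the channel direction from the $l$th selected mobile to the $k$th selected BS. From class $l+1$, select a mobile with

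$$\delta(\mathbf u_{k,l+1},\mathbf u_{kl})^2\le1/(P\Gamma_l)\quad\text{for all }k<l.$$

Candidates succeed independently with probability $(P\Gamma_l)^{-(l-1)}$. So the whole selection fails with probability at most $Le^{-P}$, in which case nobody transmits. Otherwise the selected mobiles use spectral density $P$. Set $P_i=P\Pr(i\text{ transmits})$, so that $\sum_iP_i\le LP$.

The $k$th selected BS, for $k<L$, uses a unit beam $\mathbf w\perp\mathbf u_{kL}$. For $l>k$, the triangle inequality gives

$$|\mathbf w^H\mathbf u_{kl}|^2=\delta(\mathbf u_{kl},\mathbf u_{kL})^2\le L^2/(P\Gamma_l).$$

The selection and the beams depend only on cross directions. So the mean interference is at most $2L^3$, and the signal power has the law of $PE_1$. The last selected BS has no interference. The sum rate is therefore at least $L\ln P-O(1)$.

*One antenna.* Order the mobiles by class. Call a mobile $j$ of class $l$ *bad* if $\Gamma_lX_{ij}<X_{jj}$ for some other BS $i$ of class at most $l$, and *good* otherwise. Put $r_j=p_jX_{jj}$. Then $\gamma_i\le r_i/(1+\sum_{\text{good }j>i}r_j)$. Telescoping gives

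$$\sum_{\text{good }i}\ln(1+\gamma_i)\le\ln\Big(1+\sum_jr_j\Big)\le\ln\Big(1+\sum_jp_j\Big)+\ln\big(1+\max_jX_{jj}\big).$$

Since $\sum_j\mathbb Ep_j\le\kappa LP/b$ and $\mathbb E\max_jX_{jj}=H_M$, the mean of the right side is at most $\ln P+O(\ln\ln P)$.

For $j$ in class $l$, the union bound gives $\mathbb E[X_{jj}\mathbf 1_{j\text{ bad}}]\le2N_l/\Gamma_l$. By $\ln(1+y)\le\sqrt y$ and the Cauchy–Schwarz inequality, the bad mobiles of this class contribute at most

$$n_l\sqrt{(\kappa LP/b)(2N_l/\Gamma_l)}\le\sqrt{2\kappa L/b}$$

to the mean spectral efficiency. The sum rate is therefore at most $(b+o(1))\ln P$. For large $P$ this is below the two-antenna sum rate. ■

## VIII. Conclusion and Future Work

In i.i.d. Rayleigh fading with per-tone linear receivers and strength feedback, an array of $K\ge8$ antennas is worth exactly $2K-1$ times the spectrum in the worst case. At that bandwidth, the power factor needed is asymptotic to $K/\ln K$.

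The comparison concerns partitioned spectrum. A single antenna can imitate an array by repeating each symbol on $K$ independently fading tones and combining them jointly, in the spirit of [4]. This spread system, scheduled from the total strength over the $K$ tones, has region $\mathcal R_K(W/K,\mathbf P/K)$. For $K\ge8$, Theorem 1 shows that plain partitioning matches it in every network with the same power and $2-1/K$ times the bandwidth.

Three cases remain open. For $2\le K\le7$ outside the setting of Theorem 2, we only place the least bandwidth factor between $2K-1$ and $4K-2$. We do not know whether the gap in Theorem 4 can be removed. Finally, Theorem 5 uses the directions of very strong cross links, so it does not cover schedulers that know only the directions of direct links.

## Appendix A: Moment Evaluation

We prove (11). Put $m=K-1$. By hypothesis, either $K\ge8$ and $\eta\le1$, or $\eta\le1/2$.

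Under $\mathbb E_i$, the label $U_i$ has density $K(1-u)^m$, and $\xi_i=1-(\eta U_i)^{1/m}\ge1-U_i^{1/m}$. Given $U_i=u$, mobile $j$ is in $S$ with probability at most $\eta c(u)$. Therefore $q_j\le2\eta/(K+1)\le1/3$. Also $q_jK/2\le1$, which is the second bound for mobiles in the cell of $i$.

For other mobiles, $\mathbb E_i[\mathbf 1_{j\in S}/\xi_i]\le\eta\Theta$, where

$$\Theta=\int_0^1(1+mu)(1-u)^{m-1}f(u)\,du,\qquad f(u)=\frac{1-u}{1-u^{1/m}}=\sum_{k=0}^{m-1}u^{k/m}.$$

The function $f$ is concave, nondecreasing and at most $m$. The weight multiplying it has mass and mean

$$Z=\frac{2m+1}{m(m+1)},\qquad\bar u=\frac{3m+2}{(m+2)(2m+1)}.$$

Thus $\Theta\le mZ<2$, which settles the case $\eta\le1/2$.

If $m\ge7$, then $\bar u\le23/135$. Put $\ell=\ln(135/23)=1.7697\ldots$. Jensen's inequality and (9) give

$$\frac\Theta Z\le f\Big(\frac{23}{135}\Big)\le\frac{112}{135}\Big(\frac m\ell+\frac12+\frac\ell{12m}\Big)\le0.469\,m+0.433\le\frac m2+\frac7{30}\le\frac1Z .$$

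Hence $\Theta\le1$.

For the third bound in (11), write

$$\mathbb E_i[1/\xi_i]=\int_0^1\frac{K(1-u)^m}{1-(\eta u)^{1/m}}\,du.$$

The integrand is at most $Km(1-u)^{m-1}$, so the integral is at most $K$. By the same estimate, the part with $u>u_0=(\ln K)/m$ is at most $K(1-u_0)^m\le1$. For $u\le u_0$ we have $\eta u\le3(\ln K)/b<1$. The inequality $1/(1-e^{-y})\le1+1/y$ then gives $1/\xi_i\le1+m/\ln(b/(3\ln K))$. Adding the two parts proves the other bound in (6). ■

## Appendix B: Proof for Small Arrays

We prove Theorem 2. By Theorem 1, assume $K\le7$. Use Algorithm 2 with $\eta=1$ and $\kappa=K$. Now $J_i=0$ whenever $s_i>0$, and all cross strengths are independent of the schedule.

Let $c\ge1/K$ be a function of $\xi_i$ that bounds $\Pr(j\in S\mid i\in S,\xi_i)$ for all $j\ne i$. By Jensen's inequality over $S$, the spectral efficiency of $i$ given $i\in S$ is at least

$$\mathbb E_i\ln\Big(1+\frac{\xi_i}{c}\cdot\frac{s_i}{1+\sum_{j\in C_i}a_jE_j}\Big).$$

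By Lemma 1 and the convexity of $y\mapsto\ln(1+ze^y)$, it suffices to prove

$$\mathbb E_i\ln\xi_i\ge\mathbb E_i\ln c. \tag{12}$$

*Case $3\le K\le7$.* Take $c=c(U_i)$. Given $i\in S$, the variable $\xi_i$ has distribution function $F(y)=(1-(1-y)^{K-1})^K$. Hence

$$\mathbb E_i\ln\xi_i=-\int_0^1\frac{F(y)}y\,dy=\sum_{k=1}^K(-1)^k\binom KkH_{(K-1)k}.$$

For $K=3$, direct integration gives $\mathbb E_i\ln c=\frac{19}8\ln3-\frac{10}3$. For $K\ge4$, use $\mathbb E_i\ln c\le\ln\frac2{K+1}$. Evaluating these expressions proves (12):

| $K$ | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|
| $\mathbb E_i\ln\xi_i\ge$ | −0.70 | −0.85 | −0.97 | −1.07 | −1.16 |
| $\mathbb E_i\ln c\le$ | −0.72 | −0.91 | −1.09 | −1.25 | −1.38 |

*Case $K=2$.* We replace the clock schedule. Draw the $\xi_i$ independently and uniformly, which is the Beta$(1,1)$ law. Write $D_i=\{d(i)\}$, adding a dummy mobile if needed. The graph of $d$ consists of cycles with attached trees. Insert a dummy vertex into each cycle of length two.

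A cycle vertex joins $S$ if its $\xi$ exceeds those of both its cycle neighbors. Any other vertex $i$ joins if $\xi_i>1/2$ and $d(i)\notin S$. The set $S$ is admissible. By induction along the trees, every vertex joins with probability $1/3$.

Suppose $i$ is not on a cycle. If $i$ lies on the path $j,d(j),d(d(j)),\dots$, then $\xi_j$ is independent of the conditioning, and $j$ joins with probability at most $1/2$. Otherwise the status of $j$ does not depend on $\xi_i$, and its conditional probability is

$$\Pr(j\in S\mid d(i)\notin S)\le\frac{1/3}{2/3}=\frac12 .$$

So we may take $c=1/2$. Since $\xi_i>1/2$, (12) holds.

Suppose $i$ is on a cycle, and condition on $i\in S$ and $\xi_i=y$. Its cycle neighbors are absent, and each tree vertex joins with probability at most $1/2$. Any other cycle vertex must beat a neighbor whose variable is uniform on $[0,y]$ or on $[0,1]$. So we may take $c=1-y/2$. Given $i\in S$, the density of $\xi_i$ is $3y^2$. Therefore $\mathbb E_i\ln\xi_i=-1/3>\ln(5/8)\ge\mathbb E_i\ln c$. ■
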